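# A Sharp Variance Lower Bound for Policy Gradients with Arbitrary Environments and Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) estimators become noisy when the time scale $\delta$ of a control problem is refined. Park, Kim and Kim (2021) proved that the variance of the plain estimator is $\Omega(1/\delta)$ if the return remains random once the exploration noise is fixed. They left deterministic environments and baselines open. We prove a lower bound for Gaussian policies that holds in every environment, at every policy parameter, and for every history-dependent scalar baseline. Under mild moment conditions, it shows that the variance is $\Omega(1/\delta)$ if and only if the baseline's mean squared error in predicting the return stays away from zero. The bound omits a fraction $p$ of the exploration noise, and we determine its optimal dependence on $p$. With $d$ trainable output parameters, this dependence is $e^{-\Theta(1/p)}$ for $d=2$ and an explicit power of $p$ for $d\ge3$, for example $p^{(1+\sqrt3)/2}$ for $d=4$. For $d=1$ the bound fails.

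## 1 Introduction

An agent that acts every $\delta$ seconds for $T$ seconds makes $N=T/\delta$ decisions, and the likelihood-ratio PG estimator [1] contains one noisy term for each. Munos [2] gave an example in which its variance diverges as $\delta\to0$. Park et al. [3, Theorem 1] proved a general version. For a Gaussian policy with smallest standard deviation $\sigma_{\min}$, exploration noise $\epsilon$ and return $R$, the plain estimator $G$ satisfies

$$
\mathbb V[R\mid\epsilon]\ge c_0\ \text{ for all }\epsilon
\quad\Longrightarrow\quad
\operatorname{tr}\mathbb V[G]\ge\frac{Tc_0}{\delta\,\sigma_{\min}^2}.
\tag{1}
$$

They raised two further questions. Does the explosion also occur in deterministic environments, where the hypothesis of (1) fails? Does it survive reward-to-go and baselines?

The second question cannot be settled by adding up the variances of the $N$ terms. These terms are correlated, and a baseline used at a late step can cancel noise introduced at an early one. We will see that this cancellation can remove the entire explosion from a one-parameter gradient. Our main result says that it cannot do so in two coordinates at once.

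Our results are the following.

- We bound the variance from below by the baseline's prediction error, with no assumption on the dynamics (Theorem 1). For small $\delta$, this contains (1) up to an absolute constant.
- We replace the sufficient condition in (1) by a necessary and sufficient one, which answers both questions (Corollary 2 and Theorem 3).
- We construct deterministic environments showing that the coefficient in Theorem 1 has the optimal form for every $d\ge2$ (Theorem 4).

## 2 Related Work

**Time discretization.** The closest results are those of Munos [2] and Park et al. [3]. From the latter we take the setting and the idea of examining the gradient in a last-layer bias. Jia et al. [4] showed that a critic-based estimator for diffusions has $O(\delta)$ bias and bounded variance. Cheng et al. [5] analyzed the variance of temporal-difference updates as $\delta\to0$. We study unbiased estimators built from the return.

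**Variance of PG estimators.** Zhao et al. [6] bounded the variance for linear Gaussian policies under conditions on rewards and states. Preiss et al. [7] treated linear-quadratic control, with a second-moment lower bound in the scalar case. Han and Yang [8] computed the variance of the plain estimator for linear and polynomial systems, and gave upper bounds for general ones. Huang and Jiang [9] derived a Cramér–Rao bound for finite MDPs, which vanishes when the environment is deterministic. To our knowledge, no earlier result gives a nontrivial lower bound for all environments and all history-dependent baselines.

**Baselines.** Greensmith et al. [10] studied variance-minimizing baselines. Zhao, Zhang and Wang [11] showed that exploiting correlations between decisions can improve on the exact value function by an unbounded factor. Our lower bound allows for such correlations.

**Techniques.** We use a potential function in the spirit of Burkholder's method for martingale transforms [12], together with Zaitsev's strong approximation [13]. The matching construction uses successive projections, as in Kaczmarz's method [14], and Yor's formula for Bessel processes [15].

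## 3 Preliminaries

As in [3], the policy draws actions in $\mathbb R^K$ according to

$$
a_{i,k}=\mu_k(s_i)+\sigma_k\epsilon_{i,k},\qquad \epsilon_i\sim\mathcal N(0,I),\qquad 0\le i<N .
$$

The mean $\mu$ is any network with last-layer biases $b_1,\dots,b_K$. The parameter $\theta$ consists of the network parameters and the $\sigma_k$. We write $\epsilon=(\epsilon_0,\dots,\epsilon_{N-1})$.

Let $\mathcal F_i$ be the information available just before $a_i$ is drawn, including $s_i$. The noise $\epsilon_i$ is independent of $\mathcal F_i$ and is $\mathcal F_{i+1}$-measurable. The return $R$ is any square-integrable random variable. The environment may be deterministic, discontinuous or non-Markovian.

A *baseline* is a sequence $\beta=(\beta_i)$ of square-integrable real random variables such that $\beta_i$ is $\mathcal F_i$-measurable. The PG estimator and its total variance are

$$
G^\beta=\sum_{i=0}^{N-1}\nabla_\theta\log\pi_\theta(a_i\mid s_i)\,(R-\beta_i),
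\qquad
\mathcal V(\beta)=\operatorname{tr}\mathbb V[G^\beta].
$$

The choice $\beta=0$ gives the estimator in (1). Taking $\beta_i$ to be the discounted reward already collected gives reward-to-go. Any value estimate may be added to this, including one fitted on other episodes.

We call $b_1,\dots,b_K,\sigma_1,\dots,\sigma_K$ the *output parameters*. The Fisher information per step is $1/\sigma_k^2$ for $b_k$ and $2/\sigma_k^2$ for $\sigma_k$. We fix any $d$ trainable output parameters and let $\lambda$ be the smallest Fisher information among them. In the setting of [3], one can take

$$
(d,\lambda)=(2,\ \sigma_{\min}^{-2})\qquad\text{or}\qquad (d,\lambda)=(2K,\ \sigma_{\max}^{-2}).
$$

If the $\sigma_k$ are frozen, one can take $d=K$.

## 4 Variance Explosion with Baselines

We first state the lower bound (Section 4.1). We then characterize variance explosion (Section 4.2) and show that the bound is optimal (Section 4.3).

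### 4.1 A Lower Bound for All Environments

**One parameter is not enough.** Let $K=1$, freeze $\sigma=1$, and let the mean be a single bias, evaluated at $0$. Put $S_i=\sum_{j<i}a_j$, $R=S_N/\sqrt N$ and $\beta_i=2S_i/\sqrt N$. Every error $R-\beta_i$ is standard normal. Nevertheless,

$$
G^\beta=\frac1{\sqrt N}\Big(S_N^2-2\sum_iS_i\epsilon_i\Big)=\frac1{\sqrt N}\sum_i\epsilon_i^2 ,
$$

so $\mathcal V(\beta)=2$ for every $\delta$. A lower bound in terms of prediction error must therefore use several coordinates jointly.

**The bound.** Let $\nu_d$ be the positive root of $\nu(\nu+d-2)=2$, and define the exponent $m_d$ by

$$
\nu_d=\frac{\sqrt{(d-2)^2+8}-(d-2)}{2},\qquad m_d=\frac{2+\nu_d}{d-2}\quad(d\ge3).
$$

Thus $m_3=3$, $m_4=(1+\sqrt3)/2$, and $m_d\sim2/d$ for large $d$.

**Theorem 1.** *For each $d\ge2$ there are constants $c,C>0$, depending only on $d$, with the following property. For $p\in(0,1/2]$, set*

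$$
\big(\kappa_d(p),\,N_d(p)\big)=
\begin{cases}
\big(e^{-C/p},\ e^{C/p}\big), & d=2,\\
\big(c\,p^{m_d},\ Cp^{-3}\big), & d\ge3.
\end{cases}
$$

*If $N\ge N_d(p)$, there are events $\Omega_0,\dots,\Omega_{N-1}$, determined by $\epsilon$ alone and satisfying $\frac1N\sum_i\mathbb P(\Omega_i)\ge1-p$, such that for every environment, every $\theta$ and every baseline,*

$$
\mathcal V(\beta)\ \ge\ \lambda\,\kappa_d(p)\sum_{i=0}^{N-1}\mathbb E\big[(R-\beta_i)^2\,\mathbf 1_{\Omega_i}\big].
\tag{2}
$$

The proof is in Appendix A. Its idea is geometric. In the chosen coordinates, the centered estimator has the form $RW_N-X_N$. Here $W$ is the random walk of normalized scores, and each step of $X$ is $\beta_i$ times the step of $W$. Small variance forces $X_N$ to be nearly parallel to $W_N$. A potential function propagates this backward in time and gives $X_i\approx\beta_iW_i$. The ratio of $X$ to $W$ can then change appreciably only while $W$ is near the origin, and the events $\Omega_i$ exclude such visits.

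### 4.2 When the Variance Explodes

The events $\Omega_i$ can be eliminated in several ways.

**Corollary 2.** *Let $d\ge2$. In (a)–(c), let $p\in(0,1/2]$ and $N\ge N_d(p)$.*

*(a) If $x>0$ and $\frac1N\sum_i\mathbb P(|R-\beta_i|\ge x)\ge2p$, then $\mathcal V(\beta)\ge\lambda\,p\,\kappa_d(p)\,x^2\,T/\delta$.*

*(b) If $\mathbb V[R\mid\epsilon]\ge c_0$, then $\mathcal V(0)\ge\lambda\,p\,\kappa_d(p)\,c_0\,T/\delta$.*

*(c) If $\mathbb V[R\mid\epsilon,\mathcal F_i]\ge c_0$ for all $i<2pN$, then the bound in (b) holds for every baseline.*

*(d) Suppose that $|R|\le1$, that $u=\frac1N\sum_i\mathbb E\,\mathbb V[R\mid\mathcal F_i]>0$, and that $N\ge N_d(u/8)$. Then every baseline satisfies $\mathcal V(\beta)\ge\frac12\lambda\,u\,\kappa_d(u/8)\,T/\delta$.*

With $d=2$ and $p=1/2$, part (b) is (1) up to an absolute constant. Part (c) confirms the expectation of [3] about baselines whenever some of the environment's randomness is still unresolved after a fixed fraction of the episode. Parts (a) and (d) need no randomness in the environment.

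The prediction error also gives a necessary condition. Write

$$
\mathcal E(\beta)=\frac1N\sum_{i=0}^{N-1}\mathbb E(R-\beta_i)^2 .
$$

**Theorem 3.** *Fix $T$ and a policy with trainable biases and standard deviations, such that $\nabla_\theta\mu$ is bounded over states. Consider any sequence of environments and baselines with $\delta\to0$ and $\sup\mathbb E|R|^k<\infty$ for some $k>2$. Then*

$$
\delta\,\mathcal V(\beta)\to0\quad\Longleftrightarrow\quad\mathcal E(\beta)\to0 .
$$

*Consequently, $\mathcal V(\beta)=\Omega(1/\delta)$ if and only if $\liminf\mathcal E(\beta)>0$.*

Both results are proved in Appendix B. Under the conditions of Theorem 3, the two questions of [3] have the following answers.

**Deterministic environments.** The plain estimator has variance $\Omega(1/\delta)$ if and only if $\liminf\mathbb ER^2>0$. Stochasticity of the environment plays no role.

**Baselines.** The error $\mathcal E$ is minimized by $\beta_i=\mathbb E[R\mid\mathcal F_i]$. Hence some baseline achieves variance $o(1/\delta)$ if and only if $\frac1N\sum_i\mathbb E\,\mathbb V[R\mid\mathcal F_i]\to0$. If the exact value function does not remove the $1/\delta$ rate, no baseline does.

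### 4.3 Optimality of the Bound

An environment can wait until the score walk is near the origin and only then determine the return. This is why some loss in $p$ is unavoidable.

**Theorem 4.** *Let $d\ge2$. Consider a state-independent Gaussian policy at $b=0$ and $\sigma_k=1$, whose trainable parameters are exactly $d$ output parameters. There are $c,C,p_0>0$, depending only on $d$, such that for each $p\in(0,p_0]$ and all sufficiently large $N$, some deterministic environment and some state-dependent baseline satisfy*

$$
\frac1N\sum_i\mathbb P\big(|R-\beta_i|\ge\tfrac12\big)\ge2p,
\qquad
\mathcal V(\beta)\le
\begin{cases}
e^{-c/p}\,N,&d=2,\\
C\,p^{1+m_d}\,N,&d\ge3.
\end{cases}
$$

The proof is in Appendix C. In these examples, the sum in (2) is at least $pN/4$ for any events of average probability at least $1-p$. So for $d\ge3$, the coefficient $\kappa_d(p)$ is optimal up to a factor depending only on $d$. For $d=2$, it is optimal up to the constant in the exponent.

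## 5 Conclusion

For Gaussian policies with at least two trainable output parameters, the baseline's prediction error bounds the variance of the PG estimator from below in every environment. This gives an exact criterion for explosion at rate $1/\delta$.

**Limitations and future directions.** We have not computed the constants, so (1) remains numerically better where it applies. The baseline is one scalar shared by all coordinates. Per-parameter baselines, action-dependent control variates and bootstrapped estimators are not covered, and general control variates can attain zero variance in deterministic MDPs [9]. The environments in Theorem 4 depend on $\delta$, and for $d\ge3$ their returns are unbounded. We do not show that the exponent $m_d$ remains optimal for bounded returns.

## A Proof of Theorem 1

Constants $c,C>0$ depend only on $d$ and may change between lines. We write $\nu=\nu_d\in(0,\sqrt2]$ and $\alpha=2-\nu$. We may assume that $\mathcal V(\beta)<\infty$.

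### A.1 Reduction to the Score Walk

The score of $b_k$ is $\epsilon_{i,k}/\sigma_k$, and the score of $\sigma_k$ is $(\epsilon_{i,k}^2-1)/\sigma_k$. Normalize the $d$ chosen scores to unit variance and collect them in $\xi_i\in\mathbb R^d$. The $\xi_i$ are i.i.d. and centered, with identity covariance and a finite exponential moment. For given $d$, only finitely many laws can arise. Define

$$
W_n=\frac1{\sqrt N}\sum_{i<n}\xi_i,\qquad
\Gamma=\frac1{\sqrt N}\sum_{i<N}\xi_i(R-\beta_i),\qquad
X_n=\mathbb E\Gamma+\frac1{\sqrt N}\sum_{i<n}\beta_i\xi_i .
$$

Let $Y=\Gamma-\mathbb E\Gamma$ and $v=\mathbb E|Y|^2$. Dropping the other coordinates of the gradient gives

$$
\mathcal V(\beta)\ge\lambda Nv. \tag{3}
$$

With $Z_i=X_i-\beta_iW_i$, we have

$$
X_i=Z_i+\beta_iW_i,\qquad X_{i+1}=Z_i+\beta_iW_{i+1},\qquad X_N=-Y+RW_N. \tag{4}
$$

### A.2 A Potential Function

Fix a radius $r\in(0,1]$. For $w\in\mathbb R^d$, put

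$$
q(w)=r^2+|w|^2,\qquad g(w)=(1+|w|^2)^{-\nu/2},\qquad h=q^{-\alpha/2}g .
$$

Decompose $z=z_\parallel+z_\perp$ along and orthogonally to $w$, with $z_\parallel=0$ if $w=0$. Define

$$
F(z,w)=h\,\big(|z|^2|w|^2-\langle z,w\rangle^2\big)=h\,|w|^2|z_\perp|^2,
$$

$$
D(z,w)=h\Big[|z_\parallel|^2+\Big(\frac{r^2}{q}+|w|^2\Big)|z_\perp|^2\Big].
$$

Since $r^2(1+|w|^2)\le q\le1+|w|^2$, we have $r^\nu/q\le h\le1/q$. Therefore $F\le|z|^2$, and

$$
D\ge\frac{r^2h}{q}|z|^2\ge\frac{r^{2+\nu}}{q^2}|z|^2,\qquad
D\ge\frac{r^\nu}{q}|z_\parallel|^2,\qquad
D\ge\frac{r^{3/2}h}{2\sqrt q}|z|^2. \tag{5}
$$

The last bound uses $\sqrt q\ge r$ and $r^2/\sqrt q+|w|^2\sqrt q\ge r^{3/2}/2$. To check the latter, use the second term if $|w|^2\ge r$. Otherwise $q\le2r$, and the first term suffices.

The following observation controls Taylor remainders. The functions $\sqrt q$ and $\sqrt{1+|w|^2}$ are 1-Lipschitz and at least $r$. So if $N\ge r^{-2}$ and $|w'-w|\le|\xi|/\sqrt N$, then

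$$
\frac{q(w')}{q(w)},\ \frac{1+|w'|^2}{1+|w|^2}\ \in\ \big[(1+|\xi|)^{-2},\,(1+|\xi|)^2\big]. \tag{6}
$$

**Lemma 5.** *There is $C_0=C_0(d)\ge1$ such that, if $N\ge C_0r^{-3}$, then $\mathcal D=\frac1N\sum_{i<N}D(Z_i,W_i)$ satisfies $\mathbb E\mathcal D\le Cv$.*

*Proof.* All derivatives are in $w$. The polynomial $P=|z|^2|w|^2-\langle z,w\rangle^2$ satisfies $\langle w,\nabla P\rangle=2P$ and $\Delta P=2(d-1)|z|^2$. Let $F_0=q^{-\alpha/2}P$ and $y=|w|^2/q\in[0,1)$. The product rule gives

$$
\tfrac12\Delta F_0=q^{-\alpha/2}\big[(d-1)|z|^2-\phi(y)|z_\perp|^2\big],
\qquad
\phi(y)=\tfrac\alpha2\,y\,\big(d+4-(\alpha+2)y\big).
$$

The equation defining $\nu$ says exactly that $\phi(1)=\frac12(2-\nu)(d+\nu)=d-1$. On $[0,1]$ we have $\phi'\ge\frac\alpha2(d-2\alpha)$, and $d-2\alpha=\sqrt{(d-2)^2+8}-2>0$. Since $1-y=r^2/q$, it follows that

$$
\tfrac12\Delta F_0\ge c\,q^{-\alpha/2}\Big[|z_\parallel|^2+\frac{r^2}q|z_\perp|^2\Big].
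$$

Next, $F=gF_0$, where $\Delta g\ge-\nu d\,g$ and

$$
\langle\nabla g,\nabla F_0\rangle=-\frac{\nu(2-\alpha y)}{1+|w|^2}F\ge-2\nu F .
$$

With $\Lambda=1+\nu(2+d/2)$, we obtain

$$
\tfrac12\Delta F+\Lambda F\ge cD. \tag{7}
$$

For $j\le3$, we have $|\nabla^jh|\le Chq^{-j/2}$ and $|\nabla^jP|\le C|z|^2q^{1-j/2}$. Hence $|\nabla^3F|\le Chq^{-1/2}|z|^2$. Taylor's formula, (6) and the last bound in (5) give

$$
\mathbb EF\big(z,w+\xi_0/\sqrt N\big)\ge F+\frac1{2N}\Delta F-CN^{-3/2}r^{-3/2}D .
$$

By (7), the right side is at least $(1-\Lambda/N)F+cD/N$ when $C_0$ is large. We also take $C_0\ge2\Lambda$.

Put $U_n=F(X_n,W_n)\ge0$. Adding a multiple of $w$ to $z$ does not change $F(z,w)$. By (4), therefore,

$$
U_i=F(Z_i,W_i),\qquad U_{i+1}=F(Z_i,W_{i+1}),\qquad U_N=F(Y,W_N)\le|Y|^2 .
$$

Since $\xi_i$ is independent of $\mathcal F_i$,

$$
\mathbb E[U_{i+1}\mid\mathcal F_i]\ge(1-\Lambda/N)\,U_i+\frac cN\,D(Z_i,W_i).
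$$

Taking expectations and iterating gives $v\ge\mathbb EU_N\ge c\,e^{-2\Lambda}\,\mathbb E\mathcal D$. ∎

### A.3 From the Potential to the Prediction Error

For $W_n\ne0$, define $\hat R_n=\langle X_n,W_n\rangle/|W_n|^2$. This quantity does not depend on $r$. Define also

$$
\Omega_i(r)=\Big\{\min_{i\le n\le N}|W_n|\ge r,\quad \frac{r^\nu}N\sum_{n=i}^{N-1}q(W_n)^{-1-\nu/2}\le16\Big\}.
$$

**Lemma 6.** *If $N\ge C_0r^{-3}$, then*

$$
\mathbb E\big[(R-\hat R_i)^2\mathbf 1_{\Omega_i(r)}\big]\le Cr^{-2-\nu}v\quad\text{for each }i, \tag{8}
$$

$$
\frac1N\sum_{i<N}\mathbb E\big[(\hat R_i-\beta_i)^2\mathbf 1_{\{|W_i|\ge r\}}\big]\le Cr^{-\nu}v. \tag{9}
$$

*Proof.* Write $q_n=q(W_n)$ and $h_n=h(W_n)$. If $|W_i|\ge r$, then $q_i\le2|W_i|^2$, so (4) and (5) give

$$
(\hat R_i-\beta_i)^2=|Z_{i,\parallel}|^2/|W_i|^2\le2r^{-\nu}D(Z_i,W_i).
$$

Lemma 5 now yields (9).

For (8), fix a smooth function $\chi$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Let $\Phi(w)=\chi(|w|/r)\,w/|w|^2$, so that $|\nabla^j\Phi|\le Cq^{-(1+j)/2}$ for $j\le2$. Put

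$$
\eta_n=\langle Z_n,\Phi(W_{n+1})-\Phi(W_n)\rangle .
$$

By (4), $\eta_n=\hat R_{n+1}-\hat R_n$ whenever $|W_n|,|W_{n+1}|\ge r$. Taylor's formula, (6) and $\mathbb E\xi_n=0$ give

$$
\mathbb E[\eta_n^2\mid\mathcal F_n]\le\frac{C|Z_n|^2}{Nq_n^2},\qquad
\big|\mathbb E[\eta_n\mid\mathcal F_n]\big|\le\frac{C|Z_n|}{Nq_n^{3/2}}. \tag{10}
$$

On $\Omega_i(r)$ we have

$$
R-\hat R_i=\frac{\langle Y,W_N\rangle}{|W_N|^2}
+\sum_{n=i}^{N-1}\big(\eta_n-\mathbb E[\eta_n\mid\mathcal F_n]\big)
+\sum_{n=i}^{N-1}\mathbb E[\eta_n\mid\mathcal F_n].
$$

The first term is at most $|Y|/r$ in absolute value. The second is a martingale sum, whose second moment over the whole probability space is at most $Cr^{-2-\nu}\mathbb E\mathcal D$ by (10) and (5). For the third, Cauchy–Schwarz and the first inequality in (5) give

$$
\Big(\frac1N\sum_{n=i}^{N-1}\frac{|Z_n|}{q_n^{3/2}}\Big)^2
\le\mathcal D\cdot\frac1{r^2N}\sum_{n=i}^{N-1}\frac1{q_n^2h_n}.
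$$

Considering $|w|\le1$ and $|w|>1$ separately shows that

$$
\frac1{q^2h}=q^{-1-\nu/2}(1+|w|^2)^{\nu/2}\le2\big(q^{-1-\nu/2}+1\big).
$$

So on $\Omega_i(r)$, the square of the third term is at most $Cr^{-2-\nu}\mathcal D$. Lemma 5 completes the proof. ∎

### A.4 Probability of the Good Events

Let $B$ be a standard Brownian motion in $\mathbb R^d$. For $d\ge3$ we use two classical facts, valid from every starting point and for every integer $k\ge1$:

$$
\mathbb P\Big(\inf_{s\ge t}|B_s|\le\ell\Big)\le\mathbb E\Big(\frac{\ell}{|B_t|}\Big)^{d-2}\le C\Big(\frac\ell{\sqrt t}\Big)^{d-2}, \tag{11}
$$

$$
\mathbb E\Big(\int_0^\infty\mathbf 1_{\{|B_s|\le\ell\}}\,ds\Big)^k\le k!\,(C\ell^2)^k. \tag{12}
$$

These follow from the hitting probability of a ball and from Kac's moment formula. We also use the elementary bound, valid for $x>0$,

$$
(r^2+|w|^2)^{-x/2}\le\sum_{j\ge0}(2^jr)^{-x}\,\mathbf 1_{\{|w|\le2^{j+1}r\}}. \tag{13}
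$$

**Lemma 7.** *Let $r$ be smaller than a suitable constant, $N\ge r^{-3}$, and $t=i/N>0$. Then*

$$
\mathbb P\big(\Omega_i(r)^c\big)\le\frac CN+
\begin{cases}
C\log(2/t)/\log(1/r),&d=2,\\
C(r/\sqrt t)^{d-2},&d\ge3.
\end{cases}
$$

*Proof.* For i.i.d. centered increments with identity covariance and a finite exponential moment, Zaitsev's theorem [13] gives a coupling with $B_0=0$ and

$$
\mathbb E\exp\Big(c\sqrt N\max_{n\le N}|W_n-B_{n/N}|\Big)\le N^C\qquad(N\ge2).
$$

Combined with Gaussian tail bounds between grid points, this shows that $\sup_{s\le1}|W_{\lfloor Ns\rfloor}-B_s|\le N^{-1/3}\le r$ outside an event of probability $C/N$. In that case $q(W_{\lfloor Ns\rfloor})\ge q(B_s)/4$. Since $4^{1+\nu/2}\le16$, the event $\Omega_i(r)$ then holds provided that

$$
\min_{t\le s\le1}|B_s|>2r\qquad\text{and}\qquad A:=r^\nu\int_t^1q(B_s)^{-1-\nu/2}\,ds\le1. \tag{14}
$$

Suppose $d\ge3$. The first condition is controlled by (11). Fix an integer $k>(d-2)/\nu$. By (11), (12) and the strong Markov property, the time spent after $t$ in the ball of radius $\ell$ has $L^k$ norm at most $C\ell^2(\ell/\sqrt t)^{(d-2)/k}$. Minkowski's inequality and (13) give

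$$
\|A\|_k\le C\Big(\frac r{\sqrt t}\Big)^{(d-2)/k}\sum_{j\ge0}2^{-j(\nu-(d-2)/k)}.
$$

The series converges, so $\mathbb P(A>1)\le C(r/\sqrt t)^{d-2}$.

Suppose $d=2$. Put $\ell=r^{\nu/(2+\nu)}$, which exceeds $2r$ for small $r$. Both conditions in (14) hold if $|B|>\ell$ throughout $[t,1]$. The expected time in the ball of radius $2\ell$ during $[t,2]$ is at most $C\ell^2\log(2/t)$. Given a visit to the ball of radius $\ell$ during $[t,1]$, this expected time is at least $\int_0^1\mathbb P(|B_s|\le\ell)\,ds\ge c\ell^2\log(1/\ell)$. Such a visit therefore has probability at most $C\log(2/t)/\log(1/\ell)$. ∎

### A.5 Choice of Radii

For a small constant $\zeta=\zeta(d)>0$, define $r(t)=r_0t^\omega$, where

$$
(r_0,\omega)=
\begin{cases}
\big(e^{-1/(\zeta p)},\ 0\big),&d=2,\\
\big((\zeta p)^{1/(d-2)},\ \frac{d-3}{2(d-2)}\big),&d\ge3.
\end{cases}
$$

Set $\Omega_i=\emptyset$ if $i/N\le p/4$, and $\Omega_i=\Omega_i(r(i/N))$ otherwise. These events depend only on $\epsilon$. Every radius used is at least $r_*=r(p/4)$, and $r_*\ge cp$ when $d\ge3$. Thus $N\ge N_d(p)$ ensures $N\ge C_0r_*^{-3}$.

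For $d\ge3$, we have $(r(t)/\sqrt t)^{d-2}=\zeta p\,t^{-1/2}$. Both $t^{-1/2}$ and $\log(2/t)$ are decreasing and integrable on $(0,1]$. For every $d\ge2$, Lemma 7 therefore gives

$$
\frac1N\sum_i\mathbb P(\Omega_i^c)\le\frac p4+\frac CN+C\zeta p\le p,
$$

where we first choose $\zeta$ small and then take the constant in $N_d(p)$ large.

Apply (8) with radius $r(i/N)$ and (9) with radius $r_*$. This gives

$$
\frac1N\sum_i\mathbb E\big[(R-\beta_i)^2\mathbf 1_{\Omega_i}\big]
\le Cv\Big(\int_0^1r(t)^{-2-\nu}\,dt+r_*^{-\nu}\Big)\le Cv\,r_0^{-2-\nu}.
$$

The last step is immediate for $d=2$. For $d\ge3$ it follows from $\nu(d-3)<2$, which implies both $\omega(2+\nu)<1$ and $r_*^{-\nu}\le Cr_0^{-\nu-\nu(d-3)/2}\le Cr_0^{-\nu-1}$. Substituting the value of $r_0$ and using (3) proves (2). ∎

## B Proofs of Corollary 2 and Theorem 3

### B.1 Corollary 2

Each part follows from (2) by bounding its sum from below.

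(a) We have $\sum_i\mathbb P(\Omega_i\cap\{|R-\beta_i|\ge x\})\ge2pN-pN=pN$.

(b) Conditioning on $\epsilon$ gives $\mathbb E[R^2\mathbf 1_{\Omega_i}]\ge c_0\mathbb P(\Omega_i)$, and $1-p\ge p$.

(c) Both $\beta_i$ and $\Omega_i$ are determined by $(\epsilon,\mathcal F_i)$. So the $i$-th term is at least $c_0\mathbb P(\Omega_i)$ for $i<2pN$, and these probabilities sum to at least $pN$.

(d) Clipping $\beta_i$ to $[-1,1]$ can only decrease $(R-\beta_i)^2$. The clipped squared errors are at most $4$, and their average expectation is at least $u$. The sum in (2) is thus at least $(u-4p)N$. Take $p=u/8$. ∎

### B.2 Theorem 3

Here constants may depend on the policy and on the moment bound. Let

$$
\psi_i=\nabla_\theta\log\pi_\theta(a_i\mid s_i),\qquad \Psi_n=\sum_{i<n}\psi_i,\qquad M_i=\mathbb E[R\mid\mathcal F_i].
$$

The $\psi_i$ are martingale differences with bounded conditional moments of every order, and $\mathbb E[|\psi_i|^2\mid\mathcal F_i]\ge\sigma_{\min}^{-2}$. Burkholder's inequality gives $\|\Psi_n\|_l\le C_l\sqrt n$ for every $l\ge2$. Put $f=\frac1N\sum_i\mathbb E(M_i-\beta_i)^2$. The difference $G^\beta-G^M$ is a centered martingale sum, and

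$$
\mathcal E(\beta)=\mathcal E(M)+f,\qquad cNf\le\mathbb E|G^\beta-G^M|^2\le CNf. \tag{15}
$$

We first show that

$$
\mathcal E(M)\to0\quad\Longrightarrow\quad\mathbb E|G^M|^2=o(N). \tag{16}
$$

Fix $t\in(0,1)$ and let $n=\lceil tN\rceil$. Since $\mathbb E(R-M_i)^2$ is nonincreasing in $i$, we have $\mathbb E(R-M_n)^2\le\mathcal E(M)/t\to0$. By interpolation, $\|R-M_n\|_{k'}\to0$ for $2<k'<k$. Write

$$
G^M=(R-M_n)\Psi_N+\sum_{i\ge n}\psi_i(M_n-M_i)+M_n\Psi_n-\sum_{i<n}\psi_iM_i .
$$

In $L^2$, the first term is $o(\sqrt N)$ by Hölder's inequality. The second is at most $C\sqrt N\|R-M_n\|_2$ by orthogonality. The last two are at most $C\sqrt n$, by Hölder's inequality and orthogonality respectively. Letting $N\to\infty$ and then $t\to0$ proves (16).

If $\mathcal E(\beta)\to0$, then (15) and (16) give $\mathcal V(\beta)=o(N)$.

Conversely, suppose $\mathcal V(\beta)=o(N)$. Let $I$ be an independent uniform index in $\{0,\dots,N-1\}$. Corollary 2(a) with $d=2$ shows that $R-\beta_I\to0$ in probability. Denote clipping to $[-L,L]$ by $[\cdot]_L$. Since $M_i$ is the best $\mathcal F_i$-measurable predictor of $R$,

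$$
\mathcal E(M)\le\mathbb E\big(R-[\beta_I]_L\big)^2\le2\,\mathbb E\big(R-[R]_L\big)^2+2\,\mathbb E\min\big(|R-\beta_I|,2L\big)^2 .
$$

The last term tends to zero for fixed $L$, and the preceding term is at most $CL^{2-k}$. Hence $\mathcal E(M)\to0$. By (16), $G^\beta-G^M$ has total variance $o(N)$. Then (15) gives $f\to0$, and so $\mathcal E(\beta)\to0$.

The final assertion of the theorem follows by applying this equivalence to subsequences. ∎

## C Proof of Theorem 4

At the given parameter, $a_i=\epsilon_i$, so $W_n$ is a function of the past actions. We keep the notation of Appendix A, except that we now start $X$ at $X_0=0$. Setting $\beta_N=R$ and $Z_N=X_N-\beta_NW_N$, we have $\Gamma=-Z_N$. Each Fisher information is at most $2$, so

$$
\mathcal V(\beta)\le2N\,\mathbb E|Z_N|^2. \tag{17}
$$

Fix a small $r>0$. Let $\tau$ be the first $n\in[N/4,N/2]$ with $|W_n|<r$, and let $\tau=\infty$ if there is none. We set $\beta_n=0$ for $n<\tau$, so $R=0$ when $\tau=\infty$. The state records $n$, $W_n$, $X_n$ and the value of $\tau$ once it has occurred. The return is paid at the last step. In both constructions below, the transitions are deterministic and $\beta_n$ is a function of the state.

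Brownian motion from the origin spends expected time at least $cr^d$ in the ball of radius $r$ during $[1/4,1/2]$. After its first visit in this interval, the expected time is at most $\int_0^1\min(1,Cr^ds^{-d/2})\,ds$. Dividing, and using Donsker's theorem and (11), we obtain for all large $N$

$$
\mathbb P(\tau<\infty)\ge\frac c{\log(1/r)}\quad(d=2),\qquad
cr^{d-2}\le\mathbb P(\tau<\infty)\le Cr^{d-2}\quad(d\ge3). \tag{18}
$$

### C.1 The Case $d=2$

Take $\beta_n=\mathbf 1_{\{\tau\le n\}}$ for $n\le N$. Then $Z_N=-W_\tau$ on $\{\tau<\infty\}$ and $Z_N=0$ otherwise, so $\mathcal V(\beta)\le2Nr^2$. On $\{\tau<\infty\}$, we have $R-\beta_i=1$ for all $i<N/4$. By (18), the choice $r=e^{-c'/p}$ with a small $c'>0$ proves the claim.

### C.2 The Case $d\ge3$

Let $L\ge4$ be a constant chosen below, and assume $L^4r^2<1/4$. On $\{\tau<\infty\}$, put $\tau'=\tau+\lceil L^4r^2N\rceil$ and

$$
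\beta_n=1\quad(\tau\le n<\tau'),\qquad \beta_n=\hat R_n\quad(\tau'\le n\le N).
$$

Then $Z_n=-W_\tau$ for $\tau\le n<\tau'$. For $n\ge\tau'$, the identity $X_n=Z_{n-1}+\beta_{n-1}W_n$ shows that $Z_n$ is the projection of $Z_{n-1}$ onto $W_n^\perp$. In particular, $|Z_n|\le r$, and $|\beta_n-\beta_{n-1}|\le r/|W_n|$ for $n\ge\tau'$. Since $W_n$ has a bounded density for $n\ge3$ and $d\ge3$, the baseline and the return are square-integrable.

We condition on $\mathcal F_\tau$ with $\tau<\infty$, and let $N\to\infty$ with $r$ fixed. By compactness, it suffices to prove the estimates below along sequences on which $(\tau/N,W_\tau)$ converges. They then hold uniformly in the conditioning. Along such a sequence, the walk after $\tau$ converges to a Brownian motion $B$ with $|B_0|\le r$.

**The return stays near one.** Let $\ell=Lr$. By (11), the probability that $|W_n|\le\ell$ for some $n\in[\tau',N]$ is at most $CL^{2-d}+o(1)$. Outside this event,

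$$
|\hat R_{\tau'}-1|\le1/L,\qquad R-\hat R_{\tau'}=\sum_{n=\tau'}^{N-1}\eta_n ,
$$

where $\eta_n$ and $q_n$ are defined as in Lemma 6 with radius $\ell$. By (10) and $|Z_n|\le r$,

$$
\mathbb E\Big|\sum_{n\ge\tau'}\eta_n\Big|
\le Cr\Big(\mathbb E\frac1N\sum_{n\ge\tau'}q_n^{-2}\Big)^{1/2}+Cr\,\mathbb E\frac1N\sum_{n\ge\tau'}q_n^{-3/2}.
$$

Equations (12) and (13) give $\mathbb E\int_0^\infty(\ell^2+|B_s|^2)^{-x/2}ds\le C\ell^{2-x}$ for $x=3,4$. By Donsker's theorem, the right side above is therefore at most $C/L+o(1)$. Choosing $L=L(d)$ large gives, for all large $N$,

$$
\mathbb P\big(R\ge\tfrac12\mid\mathcal F_\tau\big)\ge\tfrac12. \tag{19}
$$

**The projections shrink the estimator.** For $n\ge\tau'$, we have $Z_n\perp W_n$. Let $\hat z_n=Z_n/|Z_n|$, taking a fixed unit vector if $Z_n=0$. Then

$$
|Z_{n+1}|^2=|Z_n|^2\Big(1-\frac{\langle\hat z_n,\xi_n\rangle^2}{N|W_{n+1}|^2}\Big).
$$

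For every $\zeta>0$, it follows that

$$
|Z_N|^2\le r^2\exp\Big(-\frac1N\sum_{n=\tau'}^{\tau'+\lfloor N/4\rfloor-1}\frac{\langle\hat z_n,\xi_n\rangle^2}{\zeta+|W_{n+1}|^2}\Big).
$$

Replacing $W_{n+1}$ by $W_n$ changes the exponent by $O_\zeta(N^{-1/2})$ in $L^1$, because $(\zeta+|w|^2)^{-1}$ is Lipschitz. The numerators have conditional mean $1$ and bounded conditional variance. Replacing them next by $1$ therefore changes the exponent by $O_\zeta(N^{-1/2})$ in $L^2$. Apply Donsker's theorem and then let $\zeta\to0$. With $t_0=L^4r^2$, we obtain

$$
\limsup_{N\to\infty}\mathbb E\big[|Z_N|^2\mid\mathcal F_\tau\big]\le r^2\,\mathbb E\exp\Big(-\int_{t_0}^{t_0+1/4}\frac{ds}{|B_s|^2}\Big).
$$

Yor's absolute continuity formula [15] states that, for $x\ne0$,

$$
\mathbb E_x\exp\Big(-\frac{\nu(\nu+d-2)}2\int_0^t\frac{ds}{|B_s|^2}\Big)=|x|^\nu\,\mathbb E\big[\varrho_t^{-\nu}\big],
$$

where $\varrho$ is a Bessel process of dimension $d+2\nu$ started at $|x|$. For $\nu=\nu_d$, the coefficient of the integral equals $1$. Comparison with the Bessel process started at $0$ gives $\mathbb E\varrho_{1/4}^{-\nu}\le C$. The Markov property at time $t_0$ now yields

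$$
\limsup_{N\to\infty}\mathbb E\big[|Z_N|^2\mid\mathcal F_\tau\big]\le Cr^2\,\mathbb E|B_{t_0}|^\nu\le Cr^{2+\nu}. \tag{20}
$$

**Choice of $r$.** For all large $N$, equations (17), (18) and (20) give $\mathcal V(\beta)\le CNr^{d+\nu}$. Since $\beta_i=0$ for $i<N/4$, equations (18) and (19) give

$$
\frac1N\sum_i\mathbb P\big(|R-\beta_i|\ge\tfrac12\big)\ge\tfrac18\,\mathbb P(\tau<\infty)\ge c'r^{d-2}.
$$

Choose $r$ so that $c'r^{d-2}=2p$. Since $(d+\nu)/(d-2)=1+m_d$, we conclude that $\mathcal V(\beta)\le Cp^{1+m_d}N$. ∎
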